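# Outcome Weighted Margin-based Learning with Signed Rewards Needs 2k − 1 Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Angle-based outcome weighted learning selects among $k$ treatments by fitting $k-1$ functions, and each patient enters the objective through a single margin. When rewards take both signs, its Fisher consistency has been established under an extra assumption on the reward distribution. We ask how many functions are needed without that assumption, if the code vectors, the nonnegative convex losses and the decision rule may all be redesigned. The answer is one for two treatments and exactly $2k-1$ for $k\ge3$. This follows from a theorem for finite decision problems whose values are linear in $J$ expected rewards: the answer is $2J-1$ if and only if the problem does not split into two unrelated problems. The requirement can be exponentially larger than the convex calibration dimension. For $k\ge3$ treatments we also describe all the consistent methods. Each of them identifies every ratio of expected rewards, so none is a hard classifier.

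**Keywords:** Angle-based Classifier; Convex Calibration Dimension; Fisher Consistency; Multiple Treatments; Negative Rewards; Outcome Weighted Learning

## 1. Introduction

An individualized treatment rule (ITR) uses a patient's covariates to select a therapy. Outcome weighted learning (Zhao et al., 2012) estimates the best rule by classifying the assigned treatments, with the rewards as weights. Rewards such as changes from baseline or regression residuals take both signs. With two treatments this is harmless: one uses the absolute reward as the weight and reverses the label when the reward is negative (Beygelzimer and Langford, 2009; Chen et al., 2017). A single function then suffices for Fisher consistency (Zhou and Kosorok, 2017).

For $k$ treatments, Zhang et al. (2020) introduced Multicategory Outcome weighted Margin-based Learning (MOML). Following Zhang and Liu (2014), they code the treatments by the vertices $W_1,\dots,W_k$ of a centered regular simplex in $\mathbb R^{k-1}$. A patient on treatment $a$ contributes a convex loss of $\langle W_a,f\rangle$ if the reward is positive, and of $\langle -W_a,f\rangle$ if it is negative. Their consistency theorem assumes that the best treatment also has the mildest expected negative part. Other approaches to signed outcomes use losses of many margins, such as the multinomial deviance (Huang et al., 2019), or use regression (Qi et al., 2020).

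The vectors $\pm W_a$ are only one possible code. One might keep a single margin per patient, and repair the method by moving these vectors or adding a few functions. We determine exactly what such a repair costs.

The closest lower bounds concern the convex calibration dimension, the least number of functions used by any consistent convex surrogate (Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2021). For $k$ treatments this number is $k-1$ whether or not rewards are signed, so those bounds detect no cost at all. Related impossibility results in ranking (Duchi et al., 2010; Calauzènes et al., 2012) fix one score per item and decide by sorting. Here the dimension, the code and the decision rule are all free.

The paper makes three contributions. (1) We prove that one-margin learning with nonnegative convex losses needs exactly $2k-1$ functions for $k\ge3$, and that the code is essentially unique. The proof covers a general class of designs and decisions. (2) We give necessary and sufficient conditions on the losses. They show that consistent recommendation forces identification of the reward ratios. (3) We show that allowing losses unbounded below admits exactly one more code, that of MOML. We also give an excess risk bound for the method with $2k-1$ functions.

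Section 2 presents the framework and the results. Section 3 gives examples, and Section 4 discusses the scope. Complete proofs are in the Supplementary Material.

## 2. Methodology

### 2.1 Individualized Treatment Rules as Linear Decision Problems

We observe covariates $X$, a type $A\in\{1,\dots,J\}$ and an integrable reward $R$. In a parallel-arm trial, the type is the assigned treatment. Let $\pi_j(x)=\mathrm{pr}(A=j\mid X=x)>0$ and $\mu_j(x)=E(R\mid X=x,A=j)$.

A *decision problem* consists of vectors $U_1,\dots,U_J$ spanning $\mathbb R^\rho$ and a finite decision set $\mathcal D$ whose affine hull is $\mathbb R^\rho$. The value of $t\in\mathcal D$ at $x$ is
$$\Big\langle t,\ \sum_j\mu_j(x)U_j\Big\rangle .$$
Any finite family of values that are linear in $(\mu_1,\dots,\mu_J)$ has this form, after subtracting a term common to all decisions.

We assume throughout that the $U_j$ are nonzero and pairwise non-proportional. Thus irrelevant types have been dropped, and proportional types have been pooled by rescaling their rewards. For $k\ge3$ treatments, take unit vectors $U_j=W_j$ and decisions $t_a=(k-1)W_a/k$. The value of $t_a$ is then $\mu_a-k^{-1}\sum_j\mu_j$. For $k=2$, pooling is the usual reversal of labels and gives $J=1$.

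Let $\sigma(h)=\max_{t\in\mathcal D}\langle t,h\rangle$, and call $t$ *optimal for* $h$ if it attains this maximum. Since $\mathcal D$ has full affine dimension,
$$\sigma(h)+\sigma(-h)>0\qquad\text{for all }h\ne0. \tag{2.1}$$
In particular, no decision is optimal for both $h$ and $-h$ when $h\neq 0$.

The problem is *decomposable* if $\mathbb R^\rho=H\oplus H'$ for nonzero subspaces such that every $U_j$ lies in $H$ or in $H'$, and
$$\sigma(h+h')=\sigma(h)+\sigma(h')\qquad\text{for all }h\in H,\ h'\in H'.$$
This means that two unrelated decisions are being made from disjoint groups of types. The $k$-treatment problem is indecomposable, because a minimally dependent set of vectors cannot be divided between complementary subspaces.

### 2.2 Outcome Weighted Learning with One Margin

Give each patient with nonzero reward the label $y=(A,\operatorname{sign}R)$. There are $2J$ labels, written $j+$ and $j-$, and we set $U_{j\pm}=\pm U_j$.

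A *one-margin learner with $d$ functions* consists of code vectors $V_y\in\mathbb R^d$, convex losses $\ell_y:\mathbb R\to\mathbb R$, and an arbitrary decoder $D:\mathbb R^d\to\mathcal D$. Apart from a penalty, it minimizes
$$\frac1n\sum_{i=1}^n\frac{|r_i|}{\pi_{a_i}(x_i)}\,\ell_{y_i}\{\langle V_{y_i},f(x_i)\rangle\},$$
and it recommends $D\{f(x)\}$. MOML is the case $V_{a\pm}=\pm W_a$ with a common loss. Linear constraints on $f$, such as summing to zero, are covered by reparametrization. Replacing $V_y$ and $\ell_y(\cdot)$ by $cV_y$ and $\ell_y(\cdot/c)$, with $c\ne0$, leaves the objective unchanged. We call this *rescaling*.

Fix $x$ and put $p_{j\pm}=E\{\max(\pm R,0)\mid X=x,A=j\}$. Define
$$S_p(f)=\sum_yp_y\,\ell_y(\langle V_y,f\rangle),\qquad m(p)=\sum_yp_yU_y .$$
Then $S_p$ is the conditional risk, and $\langle t,m(p)\rangle$ is the value of $t$.

The learner is *Fisher consistent* if, for every $p\in(0,\infty)^{2J}$, the risk $S_p$ has a minimizer and $D(f^*)$ is optimal for $m(p)$ at every minimizer $f^*$. Nothing is required when some $p_y$ vanishes. Normal rewards with arbitrary means and variances already produce every positive $p$, so our lower bounds hold within that model.

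One consistent learner is obtained by treating the labels as $2J$ separate classes. Let the $V_y$ be the vertices of a centered regular simplex in $\mathbb R^{2J-1}$. Take a common nonnegative, convex, differentiable loss with $\ell'<0$, and let $D(f)$ be optimal for $m(\hat p)$, where
$$\hat p_y=-1/\ell'(\langle V_y,f\rangle).$$
We call this the *doubled simplex* learner.

**Proposition 1.** *For the doubled simplex learner and any positive $p$, a minimizer exists, and $\hat p$ is a positive multiple of $p$ at every minimizer. Hence the learner is Fisher consistent.*

Proposition 1 is the probability formula of Zou et al. (2008) and Zhang and Liu (2014), applied to signed labels. The construction looks wasteful, since it recovers the positive and negative parts separately although only their differences matter. Our main result shows that nothing can be saved.

### 2.3 The Minimum Number of Functions

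**Theorem 1.** *Consider Fisher consistent one-margin learners with nonnegative losses.*

*(a) If the problem is indecomposable, the code vectors of every such learner satisfy exactly one linear relation up to scale, and all its coefficients are nonzero. The minimum number of functions is therefore $2J-1$.*

*(b) If the problem is decomposable, $2J-2$ functions suffice.*

After rescaling, the relation in (a) is $\sum_yV_y=0$. The code is then an injective linear image of the doubled simplex.

**Corollary 1.** *For selecting the best of $k$ treatments with signed rewards and nonnegative convex losses, the minimum number of functions of a Fisher consistent one-margin learner is $1$ if $k=2$, and $2k-1$ if $k\ge3$.*

**Remark 1.** Without the one-margin restriction, $\rho$ functions suffice. The loss $\|f-U_y\|^2$ has its minimizer at a positive multiple of $m(p)$. The lower bound of Ramaswamy and Agarwal (2016) also equals $\rho$ here. The ratio $(2J-1)/\rho$ is unbounded, even among problems with three decisions.

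### 2.4 Soft and Hard Classifiers

We next determine the admissible losses. Let $\theta_y\in[-\infty,\infty]$ be the supremum of the points at which $\ell_y$ has a negative subgradient. This is the point where $\ell_y$ stops decreasing.

**Theorem 2.** *Suppose that the problem is indecomposable, and that each $U_j$ is a linear combination of the others. Codes $V_y$ and nonnegative convex losses $\ell_y$ admit a Fisher consistent decoder if and only if, after rescaling, the following hold.*

*(i) Up to scale, the only linear relation among the codes is $\sum_yV_y=0$.*

*(ii) Every $\theta_y>-\infty$, and $\sum_y\theta_y>0$.*

*(iii) No $\ell_y$ has two distinct negative subgradients at a point $u>-\sum_{y'\ne y}\theta_{y'}$.*

*In that case, for every positive $p$ and every minimizer $f^*$, each $\ell_y$ has a negative derivative at $u_y=\langle V_y,f^*\rangle$. Moreover, for some $\lambda>0$,*
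$$\mu_j=\lambda\left\{\frac1{|\ell_{j+}'(u_{j+})|}-\frac1{|\ell_{j-}'(u_{j-})|}\right\},\qquad j=1,\dots,J. \tag{2.2}$$

The hypotheses hold for $k\ge3$ treatments. Conditions (ii) and (iii) exclude the hinge loss, and every nonnegative loss with finitely many linear pieces, in every dimension.

For two treatments with signed rewards, Zhang et al. (2020, Theorem 3) obtain only a bound on the reward ratio. They observe that estimating rewards can be harder than recommending a treatment. By (2.2), this distinction disappears for $k\ge3$: any learner in our class that recommends consistently also identifies all the ratios.

### 2.5 Unbounded Losses and Excess Risk

Nonnegativity can be replaced by any lower bound on the losses, since constants do not affect minimizers. Removing the bound admits just one more code.

**Theorem 3.** *For $k\ge3$ treatments, allow arbitrary finite convex losses. After rescaling, the code of a Fisher consistent one-margin learner is an injective linear image of either the doubled simplex or the MOML code $\{\pm W_a\}$. Both cases occur, and the second requires a loss that is unbounded below.*

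Thus the span of a consistent code never has dimension strictly between $k-1$ and $2k-1$.

For the final result, suppose that all $p_y(x)$ are positive. Let $\gamma(x)$ be their geometric mean, and put
$$\Gamma(x)=\max_{t,t'\in\mathcal D}\sum_yp_y(x)\,|\langle t-t',U_y\rangle| .$$
For $k$ treatments, $\Gamma(x)\le2\max_aE(|R|\mid X=x,A=a)$.

**Theorem 4.** *Use the doubled simplex with $\ell(u)=e^{-u}$, and suppose that $E(\Gamma^2/\gamma)<\infty$. For any measurable $f$, the expected value of the rule $D\circ f$ falls short of the optimum by at most*
$$\big\{E(\Gamma^2/\gamma)\big\}^{1/2}\,\Big[E\big\{S_{p(X)}(f(X))-\min S_{p(X)}\big\}\Big]^{1/2}.$$

No ordering of the negative parts is assumed.

## 3. Examples

**Example 1.** Let $k=3$ and $\ell(u)=e^{-u}$. Let $(p_{a+},p_{a-})$ be $(40,10)$, $(16,1)$ and $(1,64)$, so that $\mu=(30,15,-63)$. The MOML margins are $(\log2,\log4,-\log8)$, since these minimize the three treatment-specific terms and sum to zero. MOML therefore selects treatment 2. Replacing $(40,10)$ by $(4,1)$ makes treatment 2 optimal and leaves the margins unchanged, so no decoder is right in both cases. The doubled simplex returns $e^{u_y}\propto p_y$ and is right in both.

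**Example 2.** Each patient compares two of $k\ge3$ treatments, $a<b$, and reports a signed preference. We seek the treatment with the largest total expected preference over its competitors. Here $U_{ab}=W_a-W_b$. Each triangle of pairs is minimally dependent, and these triangles link all the pairs, so the problem is indecomposable. The familiar losses $\ell(f_a-f_b)$ are one-margin losses.

**Example 3.** A therapy has $N\ge2$ binary components, each to be chosen by the sign of its main effect. After pooling opposite combinations, the labels and the decisions are both $\{\pm1\}^N$, with $U_y=y$ and $\sigma=\|\cdot\|_1$. Non-proportional labels satisfy $\sigma(y+y')<\sigma(y)+\sigma(y')$, so the problem is indecomposable. This is also multilabel classification under the Hamming loss.

**Table 1.** Exact minimum numbers of functions with nonnegative convex losses.

| Problem | Unrestricted loss | One margin |
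|---|---|---|
| Two treatments | $1$ | $1$ |
| $k\ge3$ treatments | $k-1$ | $2k-1$ |
| Paired comparisons, $k\ge3$ | $k-1$ | $k(k-1)-1$ |
| $N\ge2$ binary components | $N$ | $2^N-1$ |

## 4. Discussion

In an indecomposable problem with signed rewards, a consistent one-margin learner with nonnegative losses needs as many functions as it takes to recover the whole weight vector up to scale. Binary outcome weighted learning is economical because its four labels pool into two. With three or more treatments, no such pooling is available.

To keep $k-1$ functions, one must give up something else. The options include using several margins, restricting the reward distribution, shifting bounded rewards to one sign, replacing outcome weighting by regression, and using losses that are nonconvex or unbounded below.

Our results concern population risks, and we make no claim about finite-sample superiority. We have not determined the exact minimum for decomposable problems, or the smallest worst-case regret attainable with fewer than $2J-1$ functions.

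## Supplementary Material

Products and quotients of vectors indexed by labels are taken coordinatewise, and $e_y$ is a coordinate vector. Define
$$K=\Big\{z:\sum_yz_yV_y=0\Big\},\qquad T=\{p\in\mathbb R^{2J}:m(p)=0\}.$$
A *tie* is a strictly positive $p\in T$, such as $p=\mathbf 1$. A vector $q$ is *thin* if $q\ge0$, $q\ne0$, and $\{U_y:q_y>0\}$ does not span $\mathbb R^\rho$.

We use standard facts about finite convex functions (Rockafellar, 1970, Sections 10, 23 and 24). The subgradient sum and chain rules hold. Subdifferentials are locally bounded and have closed graphs. Pointwise convergence is locally uniform.

In particular, for $p\geq 0$, a point $f$ minimizes $S_p$ if and only if $ps\in K$ for some vector $s$ with $s_y\in\partial\ell_y(\langle V_y,f\rangle)$. We call such an $s$ a *slope vector* at $p$.

### S1. Three Lemmas

In this section the learner is Fisher consistent. The first lemma is the feasible subspace argument of Ramaswamy and Agarwal (2016), specialized to one margin.

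**Lemma 1.** *(a) If $f$ minimizes both $S_p$ and $S_q$, where $p>0$ and $q\ge0$, then $D(f)$ is optimal for $m(q)$.*

*(b) A slope vector $s$ at a tie has no zero entry, and $K/s\subseteq T$.*

*Proof.* For (a), note that $f$ minimizes $S_{q+\varepsilon p}$, and let $\varepsilon\downarrow0$.

For (b), let $p$ be the tie, $f$ the associated minimizer, and $q$ any real vector with $qs\in K$. For small $\varepsilon>0$, the point $f$ minimizes both risks $S_{p\pm\varepsilon q}$. So $D(f)$ is optimal for both $m(q)$ and $-m(q)$, and (2.1) gives $q\in T$. If $s_y=0$, the choice $q=e_y$ would give $U_y=0$. Hence $s$ has no zero entry, and we may take $q=z/s$ for any $z\in K$. ∎

The next proof uses the fact that a vector which preserves a subspace under coordinatewise multiplication splits that subspace into blocks. This idea is familiar from products of linear codes (Mirandola and Zémor, 2015). We prove what we need directly.

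**Lemma 2.** *If $\dim K\ge2$, there are a slope vector $s$ at a tie and a thin vector $q$ such that $qs\in K$.*

*Proof.* By Lemma 1, $\dim T\ge2$, so $J\ge2$.

*Step 1: a generic tie.* Consider the linear space $G=\{g:gK\subseteq T\}$ and the smooth map $G\times K\to T$ given by $(g,z)\mapsto gz$. By Sard's theorem, its critical values have measure zero in $T$. The inequality
$$\sum_i|p_{i+}-p_{i-}|\,\|U_i\|<\min_yp_y\|U_y\| \tag{S.1}$$
holds near $\mathbf 1$. We can therefore choose a tie $p$ that satisfies (S.1) and is not a critical value.

Let $s$ be a slope vector at $p$. By Lemma 1, $(g,z)=(1/s,ps)$ is a preimage of $p$. The derivative there is onto, so $T=gK+Gz$. Put $K'=K/z$, $G'=G/g$ and $T'=T/p$. Then
$$\mathbf 1\in K'\cap G',\qquad T'=K'+G',\qquad G'K'\subseteq T'. \tag{S.2}$$
If $\xi\in K'$ is thin, then $q=p\xi$ proves the lemma. We assume that $K'$ contains no thin vector, and deduce that $\dim K=1$.

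*Step 2: vectors in $K'$ agree on the two labels of each type.* Fix $j$ and let $b=(e_{j+}+e_{j-})/p\in T'$. Write $b=\xi+\eta$ with $\xi\in K'$ and $\eta\in G'$. We claim that $\xi$ is constant.

Any $v\in T'$ can be written as $\xi'+\eta'$ with $\xi'\in K'$ and $\eta'\in G'$. Then
$$\xi v=(\xi\eta'-\eta\xi')+b\xi' .$$
The first term lies in $T'$ by (S.2), and the second is supported on $\{j+,j-\}$. Writing $\bar U_y$ for the image of $U_y$ in $\mathbb R^\rho/\mathrm{span}(U_j)$, we obtain
$$\sum_y\xi_y\tau_y\bar U_y=0\qquad\text{for all }\tau\in T.$$
Every linear relation among the $\bar U_y$ with $y\ne j\pm$ extends to an element of $T$, by choosing its coordinate $j+$. Hence $\bar U_y\mapsto\xi_y\bar U_y$, for $y\ne j\pm$, defines a linear map of the quotient.

These $\bar U_y$ are nonzero, because the types are non-proportional. They are therefore eigenvectors, with eigenvalues $\xi_y$. This has two consequences. First, $\xi_{i+}=\xi_{i-}$ for $i\ne j$. Second, for any eigenvalue $\alpha$, the vectors $U_y$ with $\xi_y\ne\alpha$ do not span $\mathbb R^\rho$, since their images lie in the sum of the other eigenspaces.

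Let $\alpha$ and $\beta$ be the least and greatest eigenvalues. If both $\xi_{j\pm}\ge\alpha$, then $\xi-\alpha\mathbf 1$ is thin or zero, and hence is zero. If both $\xi_{j\pm}\le\beta$, the same applies to $\beta\mathbf 1-\xi$.

In the remaining case, one of $\xi_{j\pm}$ is below $\alpha$ and the other is above $\beta$. Shift and scale $\xi$ to obtain $\tilde\xi\in K'\subseteq T'$ with entries in $[0,1]$, equal to $0$ at one label of type $j$ and to $1$ at the other, say $y$. Then
$$p_yU_y+\sum_{i\ne j}\tilde\xi_{i+}(p_{i+}-p_{i-})U_i=0,$$
which contradicts (S.1). This proves the claim.

It follows that $b\in G'$. For every $\xi'\in K'$ we then have $b\xi'\in T'$, which says that $\xi'_{j+}=\xi'_{j-}$. Since $j$ was arbitrary, we may now index vectors of $K'$ by types.

*Step 3: vectors in $K'$ are constant.* Let $\sum_j\mu_jU_j=0$ be a nonzero relation of minimal support. Choose a tie $\tilde p$ with $\tilde p_{j+}-\tilde p_{j-}=\mu_j$, and a slope vector $\tilde s$ at $\tilde p$. The vector $\zeta=\tilde p\tilde s/z\in K'$ has no zero entry. For $\xi\in K'$, Lemma 1 gives $z\xi/\tilde s=\tilde p\xi/\zeta\in T$, that is,
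$$\sum_j\mu_j(\xi_j/\zeta_j)U_j=0 .$$
By minimality, $\xi/\zeta$ is constant on the support of $\mu$. Taking $\xi=\mathbf 1$ shows that $\zeta$ is constant there. So every $\xi\in K'$ is constant there.

Relations of minimal support span all relations. Hence $U_j\mapsto\xi_jU_j$ defines a linear map of $\mathbb R^\rho$. By the eigenspace argument of Step 2, $\xi-(\min_j\xi_j)\mathbf 1$ is thin or zero, and hence is zero. Thus $\dim K=1$. ∎

**Lemma 3.** *Suppose that the losses are nonnegative. If $qs\in K$ for a thin vector $q$ and a slope vector $s$ at a tie, then the problem is decomposable.*

*Proof.* Let $p^0$ be the tie, and let $u^0_y$ be the margins of the associated minimizer. Rescale so that $s=-\mathbf 1$. Then $p^0,q\in K\subseteq T$.

*Step 1: a minimal relation.* Choose a thin $q\in K$ with minimal support $C$. Any vector of $K$ supported in $C$ is a multiple of $q$, since otherwise subtracting a suitable multiple of it from $q$ would give a thin vector with smaller support. So the margins indexed by $C$ range over
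$$\Lambda=\Big\{u\in\mathbb R^C:\sum_{y\in C}q_yu_y=0\Big\}.$$
Let $H=\mathrm{span}\{U_y:y\in C\}$, a nonzero proper subspace. Since $\sum_yq_yU_y=0$, every element of $H$ is a strictly positive combination of these $U_y$.

We need the following fact:
$$\text{for each }u\in\Lambda,\text{ some }y\in C\text{ has }\partial\ell_y(u_y)\subset(-\infty,0). \tag{S.3}$$
If $u$ differs from $u^0$ on $C$, then some $u_y<u^0_y$, and all subgradients there are at most $-1$. If (S.3) failed at $u^0$, then $[-1,0]\subseteq\partial\ell_y(u_y^0)$ for all $y\in C$. With $c=\min_{y\in C}p^0_y/q_y$, the vector $-\mathbf 1+cq/p^0$ would be a slope vector at $p^0$ with a zero entry. This contradicts Lemma 1.

*Step 2: additivity.* Let $h\in H$, and let $h'$ be a linear combination of vectors $U_j$ that are linearly independent modulo $H$. We show that
$$\sigma(h+h')=\sigma(h)+\sigma(h'). \tag{S.4}$$
Write $h=\sum_{y\in C}p_yU_y$ and $h'=\sum_{y\in B}p_yU_y$ with positive coefficients. Here $B$ contains one label from each type with a nonzero coefficient in $h'$. Give every remaining label weight $\varepsilon\in(0,1]$, and call the resulting vector $p^\varepsilon$.

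Since $K\subseteq T$, every relation among the codes indexed by $B\cup C$ vanishes on $B$. So the margins in $B$ can be chosen freely when those in $C$ are fixed. For $u\in\Lambda$, define
$$\Phi(u)=\sum_{y\in C}p_y\ell_y(u_y),$$
$$F_\varepsilon(u)=\inf\Big\{\sum_{y\notin C}p^\varepsilon_y\ell_y(\langle V_y,f\rangle):\ \langle V_y,f\rangle=u_y\text{ for }y\in C\Big\}.$$
Each $F_\varepsilon$ is finite, nonnegative and convex. As $\varepsilon\downarrow0$, it decreases to the constant $\sum_{y\in B}p_y\inf\ell_y$. Its subgradients therefore tend to zero uniformly on bounded subsets of $\Lambda$. Also, $\Phi$ has bounded sublevel sets in $\Lambda$, because each $\ell_y$ is nonnegative and tends to infinity at $-\infty$.

Let $f^\varepsilon$ minimize $S_{p^\varepsilon}$. Its margins $u^\varepsilon$ on $C$ minimize $\Phi+F_\varepsilon$. They are bounded, since $\Phi(u^\varepsilon)\le\Phi(0)+F_1(0)$. By the optimality condition, there are $s^\varepsilon_y\in\partial\ell_y(u_y^\varepsilon)$ such that the projection of $(p_ys_y^\varepsilon)_{y\in C}$ onto $\Lambda$ tends to zero.

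Pass to a sequence $\varepsilon\to0$ along which $u^\varepsilon$ and $s^\varepsilon$ converge and $D(f^\varepsilon)=t$ is constant. Then $p_ys_y^\varepsilon\to-\lambda q_y$ on $C$ for some $\lambda$, and (S.3) gives $\lambda>0$.

For small $\varepsilon$, define nonnegative weights $\tilde p_y^\varepsilon=-q_y/s_y^\varepsilon$ on $C$, and zero elsewhere. Since $q\in K$, the point $f^\varepsilon$ also minimizes $S_{\tilde p^\varepsilon}$. By consistency and Lemma 1(a), $t$ is optimal for both $m(p^\varepsilon)$ and $m(\tilde p^\varepsilon)$. These vectors converge to $h+h'$ and $h/\lambda$. So $t$ is optimal for both $h+h'$ and $h$.

Apply this conclusion with $Mh'$ in place of $h'$, and let $M\to\infty$. As $\mathcal D$ is finite, one decision is optimal for both $h$ and $h'$. This proves (S.4).

*Step 3: the decomposition.* Let $H'$ be spanned by vectors $U_j$ that form a basis modulo $H$. By (S.4), $\sigma$ is additive across $H\oplus H'$. Take any $U_i\notin H$, and write $U_i=h+h'$ with $h\in H$ and $h'\in H'$. Applying (S.4) to $(-h,U_i)$ and then to $(h,h')$ gives
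$$\sigma(h')=\sigma(-h)+\sigma(U_i)=\sigma(-h)+\sigma(h)+\sigma(h').$$
By (2.1), $h=0$. So every $U_i$ lies in $H$ or in $H'$. ∎

### S2. Proofs of Proposition 1, Theorem 1 and Corollary 1

For the doubled simplex, the margins range over $\{u:\sum_yu_y=0\}$. The risk has bounded sublevel sets there, so a minimizer exists. At any minimizer, $p_y\ell'(u_y)$ is the same negative number for all $y$. This proves Proposition 1.

For Theorem 1(a), Lemmas 2 and 3 give $\dim K\le1$. At a tie, $ps\in K$ has no zero entry by Lemma 1. So the codes span a space of dimension exactly $2J-1$. Proposition 1 shows that this dimension is attained.

For Theorem 1(b), fit separate doubled simplices to the types in $H$ and the types in $H'$. This uses $2J-2$ functions. If $m(p)=h+h'$, the fit determines $ch$ and $c'h'$ for some $c,c'>0$. By additivity, a decision that is optimal for $ch+c'h'$ is optimal for both summands, and hence for $h+h'$.

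Corollary 1 is the case $J=k$ for $k\ge3$, and $J=1$ for $k=2$. ∎

### S3. Proof of Theorem 2

All subgradients of $\ell_y$ at points below $\theta_y$ are negative. If $\theta_y$ is finite, then $0\in\partial\ell_y(\theta_y)$.

*Sufficiency.* A minimizer exists as in Section S2. Its margins sum to zero, and a slope vector satisfies $p_ys_y=-\lambda$ for all $y$. By (ii), some $u_y<\theta_y$. Hence $\lambda>0$, all $s_y$ are negative, and all $u_y\le\theta_y$.

If $u_y=\theta_y$, then $[s_y,0]\subseteq\partial\ell_y(\theta_y)$, which contradicts (ii) and (iii). So all $u_y<\theta_y$, and consequently $u_y>-\sum_{y'\ne y}\theta_{y'}$. By (iii), $\ell_y$ is differentiable at $u_y$, and $p_y=\lambda/|\ell_y'(u_y)|$. The minimizer thus determines $p$ up to a positive factor. This gives a consistent decoder and (2.2).

*Necessity.* Rescale so that $ps=-\mathbf 1$ at some tie. Theorem 1 gives (i). All slopes at this tie are negative, so its margins satisfy $u_y\le\theta_y$. Thus every $\theta_y>-\infty$ and $\sum_y\theta_y\ge0$. Equality would force all $u_y=\theta_y$. The zero vector would then be a slope vector, contrary to Lemma 1. This proves (ii).

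Suppose that (iii) fails for a label $y$ at a point $u$. Choose $w>0$ such that $-w$ is interior to $\partial\ell_y(u)$. Let $Q$ be the convex set of ties with $p_y=1/w$, and define
$$\Psi_p(v)=\min\Big\{\sum_{y'\ne y}p_{y'}\ell_{y'}(u_{y'}):\ \sum_{y'\ne y}u_{y'}=v\Big\}.$$
The minimum is attained. This function is convex in $v$. It is concave, and hence continuous, in the positive weights $(p_{y'})_{y'\ne y}$. Its right derivative at $v=-u$ is therefore upper semicontinuous in these weights, and its left derivative is lower semicontinuous.

Let $Q_1$ be the subset of $Q$ where the right derivative is below $-1$. Let $Q_2$ be the subset where the left derivative is above $-1$. These sets are disjoint and relatively open. We show that both are nonempty.

For $Q_2$, start from $\mathbf 1/w$ and give both labels of another type the weight $\varepsilon$. As $\varepsilon\downarrow0$, the function $\Psi_p$ converges to a constant, so its derivatives tend to zero.

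For $Q_1$, recall that $U_y$ is a combination of the vectors of the other types. Hence there is $q\in T$ with $q_y=0$ and all other entries positive. Since $-u<\sum_{y'\ne y}\theta_{y'}$, a minimizer defining $\Psi_q(-u)$ has some $u_{y'}<\theta_{y'}$. Increasing that coordinate shows that $\Psi_q$ has a negative right derivative at $-u$. By upper semicontinuity and homogeneity in the weights, $\mathbf 1/w+Mq\in Q_1$ for large $M$.

As $Q$ is connected, some $p\in Q$ lies in neither set, so $-1\in\partial\Psi_p(-u)$. For all small $|\delta|$, the point $u$ minimizes
$$v\mapsto(1/w+\delta)\,\ell_y(v)+\Psi_p(-v).$$
A single $f$ therefore minimizes both risks $S_{p\pm\delta e_y}$ for some $\delta>0$. Then $D(f)$ is optimal for both $U_y$ and $-U_y$, contradicting (2.1). ∎

### S4. Proof of Theorem 3

Here $T$ consists of the vectors for which $p_{j+}-p_{j-}$ does not depend on $j$. Call this common difference the mean. Let $c_y$ be the $y$th coordinate functional on $K$. At a tie $p$ with slope vector $s$, Lemma 1 shows that
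$$\varphi=c_{j+}/s_{j+}-c_{j-}/s_{j-}$$
does not depend on $j$. The vector $z=ps\in K$ has no zero entry, and $\varphi(z)$ equals the mean.

Suppose first that $c_{j+}$ and $c_{j-}$ are proportional for some $j$. At a tie of mean zero, $\varphi$ is a multiple of $c_{j+}$ that vanishes at $z$, so $\varphi=0$. Hence every pair is proportional. At a tie of mean one, $\varphi\ne0$, so every $c_y$ is proportional to $\varphi$. Then $\dim K=1$, which gives the doubled simplex.

Otherwise each pair spans a plane, and at every tie $\varphi$ is a nonzero element of all these planes.

If the planes coincide, then $\dim K=2$. Let $\Delta_j\ne0$ be the determinant of $(c_{j+},c_{j-})$ in a fixed basis of $K$. For any $\tau\in(0,\infty)^k$, take the tie $p_{j\pm}=\tau_j$, and evaluate $\varphi$ at a vector of $K$ independent of $z$. This shows that $\tau_j\Delta_j/(z_{j+}z_{j-})$ does not depend on $j$. So $\tau$ or $-\tau$ lies in the image of the homogeneous quadratic map
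$$z\mapsto(z_{j+}z_{j-}/\Delta_j)_{j=1}^k$$
on the plane $K$. That image has measure zero when $k\ge3$, which is a contradiction.

The planes therefore meet in a line. Then $\varphi$, and hence $s$, is the same at all ties up to a scalar. Rescale so that $s$ is a multiple of $\mathbf 1$. Every tie now lies in $K$, and $K\subseteq T$. Thus $K=T$, which gives the MOML code. By Theorem 1, this case requires a loss that is unbounded below.

To see that this case occurs, use the weighted loss $-ru+|r|\min(u,0)^2$ with $u=\langle W_a,f\rangle$. Since the $k$ margins sum to zero, the conditional risk equals
$$\sum_j\big\{(\max_i\mu_i-\mu_j)u_j+(p_{j+}+p_{j-})\min(u_j,0)^2\big\}.$$
The term of a suboptimal treatment is minimized at a unique negative point. The term of an optimal treatment is minimized exactly on $[0,\infty)$. These choices are compatible with a zero sum. So minimizers exist, and the largest margin always belongs to an optimal treatment. ∎

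### S5. Proof of Theorem 4

Fix $x$. Put $\delta_y=\langle V_y,f\rangle-\log(p_y/\gamma)$ and $\psi(\delta)=e^{-\delta}-1+\delta\ge0$. Since $\sum_y\delta_y=0$, the conditional excess risk is $\gamma\sum_y\psi(\delta_y)$. Also, $\hat p_y$ is proportional to $p_ye^{\delta_y}$.

Let $t^*$ be optimal for $m(p)$, and set
$$\nu_y=\langle t^*-D(f),U_y\rangle,\qquad\alpha=\sum_{\nu_y>0}p_y\nu_y,\qquad\beta=\sum_{\nu_y<0}p_y|\nu_y| .$$
The conditional regret is $\alpha-\beta$, and we may suppose that it is positive. Then $\beta>0$, because $\nu_{j-}=-\nu_{j+}$.

The definition of $D$ gives $\sum_yp_ye^{\delta_y}\nu_y\le0$. Hence there are labels with $\nu_y>0>\nu_{y'}$ and $L=\delta_{y'}-\delta_y\ge\log(\alpha/\beta)$. Minimizing over $\delta_y$ with $L$ fixed yields
$$\psi(\delta_y)+\psi(\delta_{y'})\ge2\log\cosh(L/2)\ge-\log\Big\{1-\Big(\frac{\alpha-\beta}{\alpha+\beta}\Big)^2\Big\}\ge\frac{(\alpha-\beta)^2}{\Gamma^2}.$$
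So the conditional regret is at most $\Gamma\gamma^{-1/2}$ times the square root of the conditional excess risk. The Cauchy–Schwarz inequality completes the proof. ∎
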